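\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp bounds for the outer invariance entropy of discrete-time linear systems on Lie groups}
\author{Claude}
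\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study admissible pairs $(K,Q)$, with $Q$ compact, of discrete-time linear
control systems on an arbitrary connected Lie group. If the stable subgroup is
closed, the outer invariance entropy equals the topological entropy of the
uncontrolled system over $K$, also when $K$ is a null set. Without closedness,
and for $K$ of positive Haar measure, it lies in $[\Lambda-\Lambda_T,\Lambda]$,
where $\Lambda$ and $\Lambda_T$ are the logarithms of the unstable determinants
on the group and on its maximal central torus $T$. For every automorphism, a
suitable system attains all values in this interval. If $K$ has positive
measure and $Q$ meets the cosets of $T$ in small sets, as it always does when
$T$ is trivial, then the number of controls needed to stay near $Q$ for $n$
steps is $n^{p}2^{n\Lambda}$ up to constant factors, with an explicit integer $p$.
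\end{abstract}

\textbf{MSC 2020.} 93B05, 37B40, 94A17, 22E15

\section{Introduction}

Invariance entropy, due to Colonius and Kawan \cite{CK}, quantifies the
information which a controller needs in order to keep a system in a prescribed
set. It is a relative of the feedback entropy of Nair, Evans, Mareels and Moran
\cite{NEMM}, and the standard reference is Kawan \cite{Kawan}. Let
$\rinv(n,K,Q)$ be the least number of controls which suffice to keep every
initial state from $K$ in $Q$ for $n$ steps. The outer invariance entropy
tolerates excursions into small neighborhoods of $Q$:
\[
\hout(K,Q)=\lim_{\eps\to0}\limsup_{n\to\infty}\frac1n\log\rinv(n,K,N_\eps(Q)).
\]

Colonius, Cossich and Santana \cite{CCS} studied this quantity for the linear
systems $g_{k+1}=f_{u_k}(e)f_0(g_k)$ on a connected Lie group $G$, where $f_0$
is an automorphism. The continuous-time case had been treated by Da Silva
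\cite{DaSilva}. For an admissible pair $(K,Q)$ with compact $Q$, the main
theorem of \cite{CCS} gives
\[
\hout(K,Q)\le\Lambda:=\sum_{|\lambda|>1}\log|\lambda|,
\]
where $\lambda$ runs through the eigenvalues of $(df_0)_e$. It gives equality
under two hypotheses: the stable subgroup $G^-$ is closed, and $K$ has positive
Haar measure.

The present paper drops both hypotheses and also goes below the exponential
scale. Let $T$ be the maximal torus in the center of $G$, let
$\pi:G\to G/T$ be the projection and $\bar f_0$ the induced automorphism, and
let $\Lambda_T$ be the part of $\Lambda$ which comes from $T$. Our main result,
Theorem \ref{main}, states that every admissible pair with compact $Q$ satisfies
\[
\htop(f_0,K)-\Lambda_T\le\htop(\bar f_0,\pi(K))\le\hout(K,Q)\le\htop(f_0,K),
\]
where topological entropy refers to left invariant metrics. No controllability
is assumed. If $G^-$ is closed, then $\Lambda_T=0$, and we obtain a formula
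valid for all $K$. For arbitrary $G^-$, the middle inequality is an equality if
$QT=Q$, and the last one is an equality if $Q$ is \emph{thin}, that is, if it
meets every coset of $T$ in a set of small diameter. For thin $Q$, $K$ of
positive measure and small $\eps$, the theorem gives the exact order of growth,
\[
C^{-1}n^{p}2^{n\Lambda}\le\rinv(n,K,N_\eps(Q))\le Cn^{p}2^{n\Lambda}
\quad\text{for all }n\ge1 .
\]
Here $p=\sum_i\binom{m_i}{2}$, and the $m_i$ are the sizes of the Jordan blocks
of $(df_0)_e$ with eigenvalues of modulus one. If $T$ is trivial, for instance
if $G$ is simply connected or semisimple, all compact sets are thin.

For a general compact $Q$ and $K$ of positive measure we get
$\Lambda-\Lambda_T\le\hout(K,Q)\le\Lambda$. Nothing more can be said in terms
of $G$ and $f_0$ alone: by Theorem \ref{values}, for every $G$ and $f_0$ there
is a linear system for which all numbers in this interval occur. By Theorem
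\ref{strict}, the left endpoint occurs only if $Q$ contains a full coset of a
certain subtorus of $T$.

Several ingredients have predecessors. Patr\~ao \cite{Patrao} showed that the
central torus carries all the entropy of $f_0$, when entropy is understood as a
supremum over invariant probability measures. Our key estimate, Proposition
\ref{bounded}, is a quantitative and nonautonomous counterpart of this fact,
proved by a different method. The relation between $T$ and closedness of $G^-$
is known from Raja and Shah \cite{RS} and Chatterjee and Shah \cite{ChS}. The
exponent $p$ is the one found by Kanigowski, Vinhage and Wei \cite{KVW} for the
slow entropy of quasi-unipotent flows. Finally, Kawan and Da Silva \cite{KDS}
and Kawan \cite{KawanChaos} bounded invariance entropy from below by escape
rates, and by unstable volume growth minus entropy, for (partially) hyperbolic
sets of nonlinear systems under additional hypotheses. The bound
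$\Lambda-\Lambda_T$ is of this type.

Section \ref{S2} fixes the setting and computes the volume of Bowen balls.
Section \ref{S3} treats the quotient by $T$ and proves the key estimate. The
main theorem is proved in Section \ref{S4}, and Section \ref{S5} determines the
values which occur when the stable subgroup is not closed.

\section{Linear control systems and Bowen balls}\label{S2}

In this section we recall the systems of \cite{CCS} and estimate the Haar
measure of Bowen balls up to constant factors. Logarithms have base $2$. For
nonnegative sequences, $x_n\lesssim y_n$ means $x_n\le Cy_n$ for all $n\ge1$
with $C$ independent of $n$, and $x_n\asymp y_n$ means
$x_n\lesssim y_n\lesssim x_n$.

Let $G$ be a connected Lie group of dimension $d$ with Lie algebra $\fg$ and
left Haar measure $\nu$.

\begin{definition}
Let $0\in U\subset\mathbb{R}^m$. A system $g_{k+1}=f_{u_k}(g_k)$, $u_k\in U$,
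on $G$ is called linear if $f_0$ is an automorphism of $G$ and
$f_u(g)=f_u(e)f_0(g)$ for all $u\in U$ and $g\in G$.
\end{definition}

By induction, the solution with initial state $g$ and control
$u\in\mathcal{U}=U^{\mathbb{N}_0}$ satisfies
\begin{equation}\label{solution}
\varphi(k,g,u)=\varphi(k,e,u)f_0^k(g).
\end{equation}
Put $A=(df_0)_e$, so that $f_0(\exp X)=\exp(AX)$ and
$\Ad(f_0(g))=A\,\Ad(g)A^{-1}$. Write $\fg=\fg^+\oplus\fg^0\oplus\fg^-$ for the
$A$-invariant splitting according to eigenvalues of modulus $>1$, $=1$ and
$<1$. The complex generalized eigenspaces satisfy
$[\fg_\alpha,\fg_\beta]\subset\fg_{\alpha\beta}$. Hence $\fg^-$ is a nilpotent
subalgebra, and $\ad X$ is nilpotent on $\fg$ for $X\in\fg^-$. The stable
subgroup is the connected subgroup $G^-=\exp\fg^-$.

Let $m_1,\dots,m_r$ be the sizes of those Jordan blocks of $A$ over
$\mathbb{C}$ whose eigenvalue has modulus one. Counting eigenvalues with
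multiplicity, we set
\begin{equation}\label{wn}
\Lambda=\sum_{|\lambda|>1}\log|\lambda|,\qquad p=\sum_{i=1}^r\binom{m_i}{2},
\qquad w_n=n^p2^{n\Lambda}.
\end{equation}

Fix an inner product on $\fg$ and let $\varrho$ be the associated left
invariant Riemannian distance. Bounded sets are relatively compact, and
$L=\max\{2,\|A\|,\|A^{-1}\|\}$ is a Lipschitz constant for $f_0$ and
$f_0^{-1}$. The open $\eps$-neighborhood of a set $C$ is $N_\eps(C)$. Define
\[
\varrho_n(g,h)=\max_{0\le k\le n}\varrho(f_0^k(g),f_0^k(h)),\qquad
B_n(\delta)=\{h\in G;\ \varrho_n(e,h)<\delta\}.
\]
The metric $\varrho_n$ is left invariant. Thus its open balls are the sets
$gB_n(\delta)$, and we have $B_n(\delta)^{-1}=B_n(\delta)$ and
$B_n(\delta)B_n(\delta')\subset B_n(\delta+\delta')$.

In the next proposition the exponential rate goes back to Bowen \cite{Bowen},
and the polynomial factor is obtained as in \cite{KVW}.

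\begin{proposition}\label{volume}
There are $\delta_0>0$ and $c\ge1$ such that
\[
c^{-1}\delta^d/w_n\le\nu(B_n(\delta))\le c\,\delta^d/w_n
\quad\text{for all }n\ge1\text{ and }0<\delta\le\delta_0 .
\]
\end{proposition}

\begin{proof}
Choose $\delta_0$ so that $\exp$ is a diffeomorphism on a neighborhood of
$\{|X|\le2L\delta_0\}$ and
\begin{equation}\label{local}
\exp\{|X|<\delta\}\subset N_\delta(e)\subset\exp\{|X|<2\delta\}
\quad\text{for }\delta\le\delta_0 .
\end{equation}
Let $D_n$ be the open unit ball of the norm $\|X\|_n=\max_{0\le k\le n}|A^kX|$.
For $h\in B_n(\delta)$ write $f_0^k(h)=\exp X_k$ with $|X_k|<2\delta$. Then
$\exp X_{k+1}=\exp(AX_k)$, and injectivity gives $X_{k+1}=AX_k$. Therefore
\[
\exp(\delta D_n)\subset B_n(\delta)\subset\exp(2\delta D_n),
\]
and it suffices to show $\mathrm{vol}(D_n)\asymp1/w_n$. Uniformly in $n$, the
norm $\|X\|_n$ is comparable to the largest of the $\|\cdot\|_n$-norms of the
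components of $X$ in $\fg^+$, $\fg^0$ and $\fg^-$. So we may treat these spaces
separately.

On $\fg^-$ we have $\|X\|_n\asymp|X|$, which contributes a constant factor to
the volume. On $\fg^+$ we have $\|X\|_n\asymp|A^nX|$, which contributes
$2^{-n\Lambda}$. On $\fg^0$ write $A=R\,\mathrm{e}^{H}$, where $R$ and $H$
commute, $\sup_{k\in\mathbb{Z}}\|R^k\|<\infty$, and $H$ is nilpotent with
Jordan blocks of sizes $m_1,\dots,m_r$. Then
\[
\|X\|_n\asymp\max_{0\le k\le n}|\zeta(k/n)|,\qquad
\zeta(t)=\sum_{j<d}\frac{t^j}{j!}\,n^jH^jX .
\]
Polynomials of degree less than $d$ satisfy
$\max_{[0,1]}|\zeta'|\le C_d\max_{[0,1]}|\zeta|$. For large $n$, the maximum
over the points $k/n$ is therefore at least half of the maximum over $[0,1]$,
and the latter is comparable to the largest coefficient. Finitely many $n$ only
affect the constants, so $\|X\|_n\asymp\max_jn^j|H^jX|$. In the coordinates
$x_0,\dots,x_{m_i-1}$ of a Jordan block, this is comparable to
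$\max_jn^j|x_j|$. The block thus contributes $n^{-\binom{m_i}{2}}$.
\end{proof}

A set is $(n,\delta)$-separated if any two distinct points of it have
$\varrho_n$-distance at least $\delta$. Let $s_n(\delta,K)$ be the largest
cardinality of such a subset of $K$. If $F\subset K$ is $(n,\delta)$-separated
and has this cardinality, then the balls $gB_n(\delta)$, $g\in F$, cover $K$,
and the balls $gB_n(\delta/2)$ are disjoint. Comparing volumes, we find for
$0<\delta\le\delta_0$ and compact $K$ that
\begin{equation}\label{sn}
s_n(\delta,K)\lesssim w_n,\qquad\text{and}\qquad
s_n(\delta,K)\asymp w_n\ \text{ if }\nu(K)>0 .
\end{equation}
In the same way,
\begin{equation}\label{doubling}
s_n(\delta,gB_n(\delta_0/2))\le\frac{\nu(B_n(\delta_0))}{\nu(B_n(\delta/2))}
\le c^2(2\delta_0/\delta)^d\quad\text{for all }g\in G .
\end{equation}

\section{Linear systems induced on the quotient by the central torus}\label{S3}

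In this section we show that, away from the central torus, the initial states
which one control keeps in a compact set occupy only a bounded number of Bowen balls.

Let $Z=\ker\Ad$ be the center of $G$ and $\fz$ its Lie algebra. The identity
component $\exp\fz$ of $Z$ is closed, and it is the product of a vector group
and a torus $T$. We call $T$ the \textbf{central torus} of $G$ and denote its
Lie algebra by $\ft$. It is the largest compact connected central subgroup, so
$f_0(T)=T$.

Let $\pi:G\to\bar G=G/T$ be the projection. The central torus of $\bar G$ is
trivial, cf.\ \cite[Proposition 3.3]{Patrao}. Indeed, its preimage is compact,
connected and solvable, hence a torus, and a normal torus in a connected group
is central. The maps $\bar f_u(\pi(g))=\pi(f_u(g))$ define a linear system on
$\bar G$, whose solutions are the projections of the solutions on $G$.

We equip $\bar G$ with the Haar measure $\bar\nu=\pi_*\nu$ and with the
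distance $\bar\varrho(\pi(g),\pi(h))=\varrho(g,hT)$, which is the left
invariant Riemannian distance of the quotient inner product. If $\nu_T$ is the
Haar probability measure of $T$, then Borel sets $E\subset G$ satisfy
\begin{equation}\label{weil}
\nu(E)=\int_{\bar G}\nu_T\{t\in T;\ gt\in E\}\,d\bar\nu(\pi(g)).
\end{equation}
Objects attached to $\bar f_0$ carry a bar. The numbers (\ref{wn}) for $f_0|_T$
are denoted by $\Lambda_T$, $p_T$ and $w_n^T$, and
$B_n^T(\delta)=B_n(\delta)\cap T$. Note that
\[
\bar\Lambda=\Lambda-\Lambda_T .
\]
Proposition \ref{volume} applies to $\bar G$. It also applies to $T$ with the
restriction of $\varrho$, since its proof uses the metric only through
(\ref{local}). From now on, $\delta_0$ and $c$ are fixed constants which work
for all three groups.

The following criterion is known, cf.\ \cite[Proposition 4.3]{RS} and
\cite[Lemma 3.4]{ChS}. We include a short proof.

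\begin{proposition}\label{closed}
The stable subgroup $G^-$ is closed if and only if $\Lambda_T=0$.
\end{proposition}

\begin{proof}
Since $|\det A|_{\ft}|=1$, the condition $\Lambda_T=0$ is equivalent to
$\ft\cap\fg^-=\{0\}$. Suppose that $G^-$ is closed. The closure $T'$ of
$\exp(\ft\cap\fg^-)$ is then a torus in $G^-$. The automorphism $f_0|_{T'}$
preserves Haar measure and its iterates converge pointwise to $e$. Hence
$\int_{T'}\varrho(e,t)\,dt=\int_{T'}\varrho(e,f_0^k(t))\,dt\to0$, and $T'$ is trivial.

Conversely, let $\ft\cap\fg^-=\{0\}$ and let $\exp X_j$ converge in $G$, where
$X_j\in\fg^-$. It suffices to show that $(X_j)$ is bounded. The nilpotent map
$\ad X_j$ is a fixed polynomial in $\Ad(\exp X_j)$, so it is bounded. Thus
$X_j=Y_j+W_j$ with $Y_j$ bounded and $W_j\in\fz\cap\fg^-$. Then $\exp W_j$ is
bounded, so $W_j$ is bounded modulo $\ft$. As $\ft\cap\fg^-=\{0\}$, the
sequence $(W_j)$ is bounded.
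\end{proof}

\begin{definition}
A compact set $C\subset G$ is \textbf{thin} if $C\cap gT$ has diameter less
than $\delta_0/2$ for every $g\in G$.
\end{definition}

This is no restriction on the size of $\pi(C)$. If $T$ is trivial, every
compact set is thin. For a thin set $C$ there is $\sigma\in(0,\delta_0]$ such that
\begin{equation}\label{thin}
x,y\in\overline{N_\sigma(C)},\quad\bar\varrho(\pi(x),\pi(y))\le\sigma
\quad\Longrightarrow\quad\varrho(x,y)<\delta_0/2 .
\end{equation}
Otherwise, letting $\sigma\to0$, we would find two points of $C$ in one coset
of $T$ at distance at least $\delta_0/2$. In particular,
$\overline{N_\eps(C)}$ is thin for $\eps\le\sigma$.

For $C\subset G$ and a sequence $a=(a_k)_{k\ge0}$ in $G$ put
\[
E_n(a,C)=\{g\in G;\ a_kf_0^k(g)\in C\text{ for }0\le k\le n\}.
\]
For $a_k=\varphi(k,e,u)$, this is by (\ref{solution}) the set of states which
the control $u$ keeps in $C$ up to time $n$.

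\begin{proposition}\label{bounded}
Let $C$ be thin and $0<\delta\le\delta_0$. Then there is $M$ such that
\[
s_n(\delta,E_n(a,C))\le M\quad\text{for all }n\ge1\text{ and all sequences }a .
\]
In particular, $\nu(E_n(a,C))\lesssim1/w_n$ uniformly in $a$.
\end{proposition}

\begin{proof}
Write $E=E_n(a,C)$ and $x_k(g)=a_kf_0^k(g)$. By ``boundedly many'' we mean a
number with a bound independent of $n$ and $a$. We use the following
consequence of volume comparison:
\begin{itemize}
\item[$(*)$] In a normed space of dimension $D$, a ball of radius $R$ can be
partitioned into at most $(1+4R/\eta)^D$ sets of diameter at most $\eta$.
\end{itemize}
What matters is that this bound does not depend on the norm. In Steps 1 to 3 we
assume that $T$ is trivial.

\emph{Step 1: Partition modulo the center.} Choose $\alpha>0$ so small that
$V=\exp\{|X|<\alpha\}$ is open and the matrix exponential is injective on
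$\{\ad X;\ |X|<L\alpha\}$. The function $\|\Ad(x)-\Ad(y)\|$ is positive on the
compact set $\{(x,y)\in C\times C;\ x^{-1}y\notin VZ\}$. So there is $\eta>0$ with
\[
x,y\in C,\quad\|\Ad(x)-\Ad(y)\|\le\eta\quad\Longrightarrow\quad x^{-1}y\in VZ .
\]
On $\mathrm{End}(\fg)$ consider the norm
\[
\|\Phi\|_*=\max_{0\le k\le n}\|\Ad(a_k)A^k\Phi A^{-k}\|.
\]
Since $\Ad(x_k(g))=\Ad(a_k)A^k\Ad(g)A^{-k}$, the set $\Ad(E)$ lies in the
$\|\cdot\|_*$-ball of radius $\max_{x\in C}\|\Ad(x)\|$. By $(*)$, we can split
$E$ into boundedly many pieces on each of which
$\|\Ad(g)-\Ad(g')\|_*\le\eta$. Fix also a finite partition of $C$ into sets
$C_i$ with $C_i^{-1}C_i\subset V$, and subdivide the pieces according to the
set $C_i$ which contains $x_0(g)$. There are still boundedly many pieces, and
any $g,g'$ in one piece satisfy $g^{-1}g'\in V$ and
\begin{equation}\label{piece}
f_0^k(g^{-1}g')=x_k(g)^{-1}x_k(g')\in VZ\cap C^{-1}C,\qquad0\le k\le n .
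\end{equation}

\emph{Step 2: Lift to the Lie algebra.} Fix a piece and a point $g$ in it.
Write each point of the piece as $g\exp X$ with $|X|<\alpha$. We claim that
\[
A^kX=Y_k+W_k\quad\text{with }|Y_k|<\alpha,\ W_k\in\fz,\qquad0\le k\le n .
\]
This is clear for $k=0$. Assume it for some $k<n$. By (\ref{piece}), we have
$\exp(A^{k+1}X)\in\exp(Y_{k+1})Z$ for some $Y_{k+1}$ with $|Y_{k+1}|<\alpha$.
Applying $\Ad$ and using $A\fz=\fz$, we get
$\mathrm{e}^{\ad(AY_k)}=\mathrm{e}^{\ad Y_{k+1}}$. By the choice of $\alpha$,
it follows that $AY_k-Y_{k+1}\in\ker\ad=\fz$, which proves the claim.

Now $\exp W_k=\exp(-Y_k)\exp(A^kX)$ lies in the compact set
$\overline{V}C^{-1}C$. Since $T$ is trivial, $\exp$ maps $\fz$ homeomorphically
onto a closed subgroup of $G$. Hence $W_k$ lies in a fixed compact set. We
conclude that $\|X\|_n\le R$, where $R$ depends only on $C$ and $\alpha$.

\emph{Step 3: Partition in the Lie algebra.} Choose $\eta'>0$ such that
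$\varrho(\exp Y,\exp Y')<\delta$ whenever $|Y|,|Y'|\le R$ and
$|Y-Y'|\le\eta'$. By $(*)$ for the norm $\|\cdot\|_n$, the vectors $X$ of
Step 2 fall into boundedly many sets of $\|\cdot\|_n$-diameter at most $\eta'$.
For $X,X'$ in one of these sets,
\[
\varrho_n(g\exp X,g\exp X')=\max_{0\le k\le n}\varrho(\exp A^kX,\exp A^kX')<\delta .
\]
So each of these sets accounts for at most one point of an
$(n,\delta)$-separated subset of $E$. This proves the bound for trivial $T$.

\emph{Step 4: The general case.} Take $\sigma$ from (\ref{thin}). We have
$\pi(E)\subset\bar E_n(\pi(a),\pi(C))$, and $\bar G$ has trivial central torus.
Hence $\pi(E)$ is covered by boundedly many $\bar\varrho_n$-balls of radius
$\sigma/2$. If $g,g'\in E$ project into the same ball, then (\ref{thin}),
applied to $x_k(g)$ and $x_k(g')$, gives $\varrho_n(g,g')<\delta_0/2$. Thus $E$
is covered by boundedly many balls $gB_n(\delta_0/2)$, and (\ref{doubling})
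yields $M$.

Finally, $E$ is covered by $M$ translates of $B_n(\delta)$, so the measure
estimate follows from Proposition \ref{volume}.
\end{proof}

\section{Outer invariance entropy and the number of controls}\label{S4}

In this section we prove the main theorem. We use the definitions of
\cite{Kawan,CCS}.

A pair $(K,Q)$ of nonempty subsets of $G$ is \textbf{admissible} if $K$ is
compact and every $g\in K$ admits $u\in\mathcal{U}$ with $\varphi(k,g,u)\in Q$
for all $k\ge0$. In particular, $K\subset Q$. A set
$\mathcal{S}\subset\mathcal{U}$ is $(n,K,Q)$-spanning if every $g\in K$ admits
$u\in\mathcal{S}$ with $\varphi(k,g,u)\in Q$ for $1\le k\le n$. The least
cardinality of such a set is $\rinv(n,K,Q)$.

\begin{definition}
For an admissible pair $(K,Q)$ with compact $Q$, the outer invariance entropy
and the topological entropy of $f_0$ over $K$ are
\begin{align*}
\hout(K,Q)&=\lim_{\eps\to0}\limsup_{n\to\infty}\frac1n\log\rinv(n,K,N_\eps(Q)),\\
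\htop(f_0,K)&=\lim_{\eps\to0}\limsup_{n\to\infty}\frac1n\log s_n(\eps,K).
\end{align*}
\end{definition}

Since the sets $N_\eps(Q)$ form a neighborhood base of $Q$, the first quantity
does not depend on the metric.

\begin{theorem}\label{main}
Consider a discrete-time linear system on a connected Lie group $G$ and an
admissible pair $(K,Q)$ with compact $Q$. The following holds, where $\eps>0$
is any sufficiently small number and the implied constants may depend on $\eps$.
\begin{itemize}
\item[i)] We have
\[
\htop(f_0,K)-\Lambda_T\le\htop(\bar f_0,\pi(K))\le\hout(K,Q)\le\htop(f_0,K).
\]
In particular, if $G^-$ is closed, then $\hout(K,Q)=\htop(f_0,K)$.

\item[ii)] If $Q$ is thin, then
\[
\rinv(n,K,N_\eps(Q))\asymp s_n(\eps,K)\quad\text{and}\quad
\hout(K,Q)=\htop(f_0,K).
\]

\item[iii)] If $QT=Q$, then
\[
\rinv(n,K,N_\eps(Q))\asymp\bar s_n(\eps,\pi(K))\quad\text{and}\quad
\hout(K,Q)=\htop(\bar f_0,\pi(K)).
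\]

\item[iv)] If $\nu(K)>0$, then
\[
n^{\bar p}2^{n(\Lambda-\Lambda_T)}\lesssim\rinv(n,K,N_\eps(Q))\lesssim n^p2^{n\Lambda},
\]
and hence $\Lambda-\Lambda_T\le\hout(K,Q)\le\Lambda$. If in addition $Q$ is
thin, the upper bound is the exact order of growth and $\hout(K,Q)=\Lambda$.
If instead $QT=Q$, the lower bound is the exact order of growth and
$\hout(K,Q)=\Lambda-\Lambda_T$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the upper estimate of \cite{CCS}. Let $F\subset K$ be
$(n,\eps)$-separated of maximal cardinality, and for $h\in F$ let $u_h$ be a
control which keeps $h$ in $Q$. Every $g\in K$ has $\varrho_n(g,h)<\eps$ for
some $h\in F$. By (\ref{solution}) and left invariance, $u_h$ keeps $g$ in
$N_\eps(Q)$ up to time $n$. Hence
\begin{equation}\label{upper}
\rinv(n,K,N_\eps(Q))\le s_n(\eps,K).
\end{equation}
On the other hand, every $(n,K,N_\eps(Q))$-spanning set $\mathcal{S}$ satisfies
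\begin{equation}\label{cover}
K\subset\bigcup_{u\in\mathcal{S}}E_n(a^u,N_\eps(Q)),\qquad a^u_k=\varphi(k,e,u).
\end{equation}

(ii) For small $\eps$ the set $C=\overline{N_\eps(Q)}$ is thin. By Proposition
\ref{bounded}, each set in the union (\ref{cover}) contains at most $M$ points
of $F$. Thus $s_n(\eps,K)\le M\,\rinv(n,K,N_\eps(Q))$. Together with
(\ref{upper}), this proves (ii).

(iii) For any compact $Q$, the pair $(\pi(K),\pi(Q))$ is admissible for the
induced system, and $\pi^{-1}(N_\eps(\pi(Q)))=N_\eps(QT)$. All compact subsets
of $\bar G$ are thin, so (ii) applies on $\bar G$ and gives
\begin{equation}\label{quotient}
\rinv(n,K,N_\eps(QT))=\rinv(n,\pi(K),N_\eps(\pi(Q)))\asymp\bar s_n(\eps,\pi(K)).
\end{equation}
For $QT=Q$ this is (iii).

(i) The last inequality follows from (\ref{upper}), and the middle one from
(\ref{quotient}) and $Q\subset QT$. For the first one let $2\eps\le\delta_0$.
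Since $\pi(B_n(\delta))\subset\bar B_n(\delta)$,
\begin{align*}
s_n(\eps,K)\,\nu(B_n(\eps/2))&\le\nu(KB_n(\eps/2))
\le\bar\nu(\pi(K)\bar B_n(\eps/2))\\
&\le\bar s_n(\eps,\pi(K))\,\bar\nu(\bar B_n(2\eps)).
\end{align*}
Proposition \ref{volume} now gives
$s_n(\eps,K)\lesssim(w_n/\bar w_n)\,\bar s_n(\eps,\pi(K))$, and
$w_n/\bar w_n$ has exponential growth rate $\Lambda_T$. If $G^-$ is closed,
then $\Lambda_T=0$ by Proposition \ref{closed}, so all four terms agree.

(iv) We have $\bar\nu(\pi(K))\ge\nu(K)>0$. By (\ref{sn}),
$s_n(\eps,K)\asymp w_n$ and $\bar s_n(\eps,\pi(K))\asymp\bar w_n$. The
assertions now follow from (\ref{upper}), (\ref{quotient}), (ii) and (iii).
\end{proof}

It follows that closedness of $G^-$ is necessary if the formula of \cite{CCS}
is to hold for all $Q$, although it is not needed for thin $Q$.

\begin{corollary}
Suppose that a linear system has an admissible pair $(K,Q)$ with compact $Q$
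and $\nu(K)>0$. Then $\hout=\Lambda$ holds for all such pairs if and only if
$G^-$ is closed.
\end{corollary}

\begin{proof}
The pair $(K,QT)$ is also admissible. Apply Theorem \ref{main} (iv) and
Proposition \ref{closed}.
\end{proof}

\begin{remark}
Upper bounds for invariance entropy in terms of the upper box dimension
$\overline{\dim}_BK$ are found in \cite{CK,Kawan}. Theorem \ref{main} gives a
lower bound: if $G^-$ is closed or $Q$ is thin, then
\[
\hout(K,Q)\ge\Lambda-(d-\overline{\dim}_BK)\log L .
\]
In these cases $\hout(K,Q)=\Lambda$ therefore holds also for null sets $K$ of
upper box dimension $d$. To see the bound, note that
$N_{\eps L^{-n}}(e)\subset B_n(\eps)$. So $N_{\eps L^{-n}}(K)$ is covered by
$s_n(\eps,K)$ translates of $B_n(2\eps)$, and
$s_n(\eps,K)\gtrsim w_n\,\nu(N_{\eps L^{-n}}(K))$ for small $\eps$. By the
description of box dimension through volumes of neighborhoods, the last factor
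has upper exponential rate $(\overline{\dim}_BK-d)\log L$.
\end{remark}

\begin{example}
Consider $x_{k+1}=Ax_k+Bu_k$ on $\mathbb{R}^d$ with invertible $A$. For every
admissible pair with compact $Q$ and $K$ of positive Lebesgue measure,
$\rinv(n,K,N_\eps(Q))\asymp n^p2^{n\Lambda}$ for small $\eps$. For a chain of
$d$ integrators, $A$ is a single unipotent Jordan block. The entropy is zero,
and the number of controls has the exact order $n^{d(d-1)/2}$.
\end{example}

\begin{example}
The system on the Heisenberg group considered in \cite{CCS} has
$f_0(x_1,x_2,x_3)=(x_1+x_2+x_2^2/2,\,x_2,\,x_2+x_3)$. Here $T$ is trivial and
$A$ is unipotent with blocks of sizes $2$ and $1$. For admissible pairs with
compact $Q$ and $\nu(K)>0$, the result $\hout(K,Q)=0$ of \cite{CCS} is
sharpened to $\rinv(n,K,N_\eps(Q))\asymp n$ for small $\eps$.
\end{example}

\section{Systems whose stable subgroup is not closed}\label{S5}

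If $G^-$ is not closed, the interval $[\Lambda-\Lambda_T,\Lambda]$ in Theorem
\ref{main} (iv) has positive length. In this section we give a necessary
condition for its left endpoint to be attained, and then we show that all of
its points occur.

For a Borel set $C\subset G$ put
\[
\mu_n(C)=\sup_a\nu_T(T\cap E_n(a,C)),
\]
where $a$ runs through all sequences in $G$. Let $(K,Q)$ be admissible with $Q$
compact and $\nu(K)>0$. Then for every $\eps>0$
\begin{equation}\label{escape}
\rinv(n,K,N_\eps(Q))\gtrsim\bar w_n/\mu_n(N_\eps(Q)).
\end{equation}
Indeed, let $E=E_n(a,N_\eps(Q))$. For $g\in G$, the set $\{t\in T;\ gt\in E\}$
equals $T\cap E_n(a',N_\eps(Q))$ with $a_k'=a_kf_0^k(g)$. Moreover,
$\bar\nu(\pi(E))\lesssim1/\bar w_n$ uniformly in $a$, by Proposition
\ref{bounded} on $\bar G$. So (\ref{weil}) gives
$\nu(E)\lesssim\mu_n(N_\eps(Q))/\bar w_n$, and (\ref{cover}) implies
(\ref{escape}).

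Let $\ft^+=\ft\cap\fg^+$, and let $S$ be the closure of $\exp\ft^+$. This is an
$f_0$-invariant subtorus of $T$, which is trivial exactly if $\Lambda_T=0$.

\begin{theorem}\label{strict}
Let $(K,Q)$ be an admissible pair of a linear system, with $Q$ compact and
$\nu(K)>0$. If $Q$ contains no coset of $S$, then
$\hout(K,Q)>\Lambda-\Lambda_T$.
\end{theorem}

\begin{proof}
We use the classical device of Riesz products. The function
$x\mapsto\max_{s\in S}\varrho(xs,Q)$ is continuous and positive on $G$, and it
tends to infinity at infinity. So it is bounded below by some $2\eps>0$. For
each $x$ choose $s(x)\in S$ with $\varrho(xs(x),Q)\ge2\eps$. By the
Stone--Weierstrass theorem there is a trigonometric polynomial $\psi>0$ on $S$
with $\psi\ge1$ outside $N_\eps(e)$ and $\theta:=\int\psi\,d\nu_S<1$, where
$\nu_S$ is the Haar probability measure. Then, for $s\in S$,
\begin{equation}\label{psi}
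xs\in N_\eps(Q)\quad\Longrightarrow\quad\psi(s(x)^{-1}s)\ge1 .
\end{equation}

A character $\chi$ of $S$ satisfies $\chi(\exp Y)=\mathrm{e}^{i\xi(Y)}$ on
$\ft^+$ for a linear form $\xi$ on $\ft^+$. By density, $\xi\ne0$ if $\chi$ is
nontrivial. Let $\Xi$ be the finite set of forms which belong to the nontrivial
characters occurring in $\psi$. Since $A^{-1}|_{\ft^+}$ has spectral radius
less than one, there is $\ell\ge1$ with
\[
\|\xi'\|\sum_{j\ge1}\|A^{-j\ell}|_{\ft^+}\|<\|\xi\|
\quad\text{for all }\xi,\xi'\in\Xi .
\]
Then no sum $\sum_{j\in I}\xi_j\circ A^{j\ell}$, with $\xi_j\in\Xi$ and
$I\subset\mathbb{N}_0$ finite and nonempty, vanishes. To see this, compose it
with $A^{-\ell\max I}$.

Let $a$ be any sequence in $G$. By (\ref{psi}),
\[
\nu_S(S\cap E_n(a,N_\eps(Q)))\le\int_S\prod_{j=0}^{\lfloor n/\ell\rfloor}
\psi\bigl(s(a_{j\ell})^{-1}f_0^{j\ell}(s)\bigr)\,d\nu_S(s).
\]
Expand the product into characters. By the choice of $\ell$, only the product
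of the constant terms contributes to the integral, which therefore equals
$\theta^{\lfloor n/\ell\rfloor+1}$. Applying this to the sequences
$(a_kf_0^k(t))_k$ and integrating over $t\in T$, we get
$\mu_n(N_\eps(Q))\le\theta^{n/\ell}$. Now (\ref{escape}) yields
$\hout(K,Q)\ge\bar\Lambda+\ell^{-1}\log(1/\theta)>\bar\Lambda$.
\end{proof}

We turn to the construction of all intermediate values. Let $f_0$ be any
automorphism of $G$. Put $\kappa=\delta_0/10$ and let $K_0$ be the closed ball
of radius $\kappa$ around $e$ in $G$. By (\ref{local}), and since $T$ is
compact and central, there is a closed ball $U\subset\fg\cong\mathbb{R}^d$
around $0$ with $\exp U\supset f_0(K_0)T$. We consider the linear system
\begin{equation}\label{full}
g_{k+1}=\exp(u_k)f_0(g_k),\qquad u_k\in U .
\end{equation}

For compact $P\subset T$ write $P^\eps=\{t\in T;\ \varrho(t,P)\le\eps\}$. Let
$P_*=\{e\}^{3\kappa}$, and let $\mathcal{P}$ be the family of compact sets $P$
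with $P_*\subset P\subset T$. For $P\in\mathcal{P}$ we have $\mu_n(P)>0$, and
in the definition of $\mu_n(P)$ it suffices to use sequences $a$ in $T$. For
these, $E_n(a,P)\subset T$.

Let $E=E_n(a,P)$ and $E'=E_l(a',P)$ be two such sets. For $t\in T$, the set
$E\cap t^{-1}f_0^{-(n+1)}(E')$ has the form $E_{n+l+1}(a'',P)$, and the average
of its measure over $t$ is $\nu_T(E)\nu_T(E')$. Hence
$\mu_{n+l}(P)\ge\mu_{n+l+1}(P)\ge\mu_n(P)\mu_l(P)$. By Fekete's lemma we can
define the escape rates
\[
\gamma_0(P)=\lim_{n\to\infty}\frac{-\log\mu_n(P)}{n}
=\inf_{n\ge1}\frac{-\log\mu_n(P)}{n},\qquad
\gamma(P)=\sup_{\eps>0}\gamma_0(P^\eps).
\]
Both are nonincreasing in $P$, and $\gamma\le\gamma_0$. For a decreasing
sequence $(R_j)$ in $\mathcal{P}$ with intersection $R$, we have
\begin{equation}\label{continuity}
\gamma(R)=\lim_{j\to\infty}\gamma(R_j).
\end{equation}
Indeed, given $\eps>0$, we have $R_j\subset R^{\eps/2}$ for large $j$, and then
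$\gamma(R)\ge\gamma(R_j)\ge\gamma_0(R^\eps)$.

\begin{proposition}\label{realize}
Let $P\in\mathcal{P}$ and $Q=K_0\cup P$. Then $(Q,Q)$ is admissible for system
(\ref{full}), and $\hout(Q,Q)=\bar\Lambda+\gamma(P)$.
\end{proposition}

\begin{proof}
Every point of $Q\subset K_0T$ can be steered to $e$ in one step and then be
kept there. So the pair is admissible. Let $0<\eps<\kappa/2$.

\emph{Lower bound.} We claim that every coset $xT$ contains a point $y$ with
$N_\eps(Q)\cap xT\subset yP^{2\eps}$. Suppose first that some $y\in xT$ has
$\varrho(e,y)<\eps$. If $t\in T$ and $yt\in N_\eps(Q)$, then
$t\in N_{2\eps}(Q)$, because $\varrho(t,yt)=\varrho(e,y)$. As
$N_{2\eps}(K_0)\cap T\subset P_*$, this gives $t\in P^{2\eps}$. If there is no
such $y$, then $xT$ does not meet $N_\eps(P)$. In that case $N_\eps(Q)\cap xT$
lies in $N_\eps(K_0)$ and has diameter less than $3\kappa$. Either it is empty
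or any of its points serves as $y$.

The claim implies $\mu_n(N_\eps(Q))\le\mu_n(P^{2\eps})$. Using (\ref{escape})
and letting $\eps\to0$, we get $\hout(Q,Q)\ge\bar\Lambda+\gamma(P)$.

\emph{Upper bound.} Each coset of $T$ meets $B_n(\eps/2)$ in a subset of a
translate of $B_n^T(\eps)$. So (\ref{weil}) and Proposition \ref{volume} give
$\bar\nu(\pi(B_n(\eps/2)))\gtrsim w_n^T/w_n$. Choose a maximal family
$g_1,\dots,g_I\in K_0$ for which the sets $\pi(g_iB_n(\eps/2))$ are disjoint. Then
\[
I\lesssim w_n/w_n^T\quad\text{and}\quad K_0T\subset\bigcup_ig_iB_n(\eps)T .
\]

Next choose a sequence $a$ in $T$ such that $E=E_n(a,P^\eps)$ satisfies
$\nu_T(E)\ge\mu_n(P^\eps)/2$. We cover by random translates of $E$, as in
Rogers \cite{Rogers}. Let $F$ be a maximal $(n,\eps)$-separated subset of $T$.
By (\ref{sn}), $\log|F|\lesssim n$. If $t_1,\dots,t_J$ are independent and
uniformly distributed in $T$, then the sets $t_jE$ fail to cover $F$ with
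probability at most $|F|(1-\nu_T(E))^J$. This is less than one for some
$J\lesssim n/\mu_n(P^\eps)$. For a suitable choice of the $t_j$ we therefore
have $T\subset\bigcup_jt_jEB_n(\eps)$. Since $T$ is central, it follows that
\[
Q\subset\bigcup_{i,j}g_it_jEB_n(2\eps).
\]

For each $y=g_it_j$ choose a control $u$ with
\[
\exp u_0=a_1f_0(y)^{-1}\in f_0(K_0)T,\qquad
\exp u_k=a_{k+1}f_0(a_k)^{-1}\in T\quad(k\ge1).
\]
Then $\varphi(k,e,u)=a_kf_0^k(y)^{-1}$ for $k\ge1$. For $t\in E$ and
$h\in B_n(2\eps)$ we obtain
\[
\varphi(k,yth,u)=a_kf_0^k(t)f_0^k(h)\in N_{3\eps}(P),\qquad1\le k\le n .
\]
Hence $\rinv(n,Q,N_{3\eps}(Q))\le IJ$. The exponential growth rate of $IJ$ is
at most $\bar\Lambda+\gamma_0(P^\eps)\le\bar\Lambda+\gamma(P)$.
\end{proof}

It remains to show that $\gamma$ takes every value in $[0,\Lambda_T]$. Formula
(\ref{continuity}) gives continuity only from one side, so shrinking $P$ along
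a path might produce jumps. We therefore work at one fixed time $n$. The next
lemma shows that this controls $\gamma$ from below.

\begin{lemma}\label{finite}
For $P\in\mathcal{P}$, $n\ge1$ and $0<\eps\le\delta_0/2$,
\[
\gamma(P)\ge-\frac1n\log\Bigl(c\,(2/\eps)^{\dim T}\,n^{p_T}\,\mu_n(P^{2\eps})\Bigr).
\]
\end{lemma}

\begin{proof}
Let $a$ be a sequence in $T$. If $t$ runs through an $(n,\eps)$-separated
subset of $E_n(a,P^\eps)$, the balls $tB_n^T(\eps/2)$ are disjoint and lie in
$E_n(a,P^{2\eps})$. Hence $E_n(a,P^\eps)$ is covered by at most
\[
M:=\frac{\mu_n(P^{2\eps})}{\nu_T(B_n^T(\eps/2))}
\le c\,(2/\eps)^{\dim T}\,n^{p_T}\,2^{n\Lambda_T}\mu_n(P^{2\eps})
\]
open $\varrho_n$-balls of radius $\eps$. If $t\in E_{jn}(a,P^\eps)$ and
$0\le i<j$, then $f_0^{in}(t)\in E_n((a_{in+k})_k,P^\eps)$. Recording for each
$i$ a ball which contains this point, we split $E_{jn}(a,P^\eps)$ into at most
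$M^j$ sets, each contained in a translate of $B_{jn}^T(2\eps)$. Thus
$\mu_{jn}(P^\eps)\le M^j\nu_T(B_{jn}^T(2\eps))$. Letting $j\to\infty$ gives
$\gamma(P)\ge\gamma_0(P^\eps)\ge\Lambda_T-\frac1n\log M$.
\end{proof}

\begin{lemma}\label{step}
Let $P\in\mathcal{P}$, $\gamma(P)<b<\Lambda_T$ and $\eta>0$. Then there is
$P'\in\mathcal{P}$ with $P'\subset P^\eta$ and $b-\eta<\gamma(P')\le b$.
\end{lemma}

\begin{proof}
Let $n$ be large and $\tau=2^{-\sqrt n}$. Let $F_0$ be a maximal subset of
$P^{\eta/2}$ whose points have mutual $\varrho$-distances at least $\tau$. Then
$\log|F_0|=O(\sqrt n)$. For $F\subset F_0$ define
\[
P(F)=(P_*\cup F)^{\tau(|F|)},\qquad
\tau(i)=\tau\cdot\Bigl(2-\frac{i}{|F_0|}\Bigr)\in[\tau,2\tau].
\]
Thus the radius grows slightly whenever a point is removed. For large $n$, all
these sets lie in $P^\eta$. Moreover, $P(F_0)\supset P^{\eta/2}$ and
$\gamma_0(P^{\eta/2})\le\gamma(P)<b$, so $\mu_n(P(F_0))\ge2^{-bn}$ for large
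$n$. Choose $F\subset F_0$ of minimal cardinality with
\begin{equation}\label{minimal}
\mu_n(P(F))\ge2^{-bn},
\end{equation}
and put $P'=P(F)$. Since $\gamma_0$ is an infimum over $n$, we have
$\gamma(P')\le\gamma_0(P')\le b$.

\emph{Step 1: If $n$ is large, then $|F|\ge2(n+1)$.} Suppose that
$|F|<2(n+1)$. Put $\ell=\lfloor\sqrt n/(2\log L)\rfloor$, and divide
$\{0,\dots,n\}$ into at most $n/\ell+1$ intervals of at most $\ell$ integers.
Let $a$ be a sequence in $T$ and $t\in E_n(a,P')$. We give each interval a
label. The label is $*$ if $a_kf_0^k(t)\in P_*^{2\tau}$ for all $k$ in the
interval. Otherwise it is a pair $(k,x)$, with $k$ in the interval and
$x\in F$, such that $\varrho(a_kf_0^k(t),x)\le2\tau$.

Suppose that $t$ and $t'$ have the same labels. On an interval with label $*$,
their $f_0$-orbits stay within distance $6\kappa+4\tau$ of each other. On any
other interval they stay within $4\tau L^\ell\le4\cdot2^{-\sqrt n/2}$. For
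large $n$ this gives $\varrho_n(t,t')<\delta_0$. Counting the possible labels,
we obtain
\[
\mu_n(P')\le\bigl(1+2\ell(n+1)\bigr)^{n/\ell+1}\nu_T(B_n^T(\delta_0))
\le2^{-n\Lambda_T+O(\sqrt n\log n)}.
\]
As $b<\Lambda_T$, this contradicts (\ref{minimal}) for large $n$.

\emph{Step 2: The set $R=(P_*\cup F)^{\tau(|F|-1)}$ satisfies
$\mu_n(R)\le2\cdot2^{-bn}$.} Let $a$ be a sequence in $T$ and $t\in E_n(a,R)$.
For each $k\le n$ select a point of $P_*\cup F$ within distance $\tau(|F|-1)$
of $a_kf_0^k(t)$. If $x\in F$ is not selected, then
$t\in E_n(a,P(F\setminus\{x\}))$. By Step 1, this holds for at least half of
the points $x\in F$. By the minimality of $F$,
\[
\frac{|F|}{2}\,\nu_T(E_n(a,R))
\le\sum_{x\in F}\nu_T\bigl(E_n(a,P(F\setminus\{x\}))\bigr)\le|F|\,2^{-bn}.
\]

\emph{Step 3: Conclusion.} Put $\eps=\tau/(2|F_0|)$. Then
$(P')^{2\eps}\subset R$ and $\log(1/\eps)=O(\sqrt n)$. Lemma \ref{finite} and
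Step 2 give $\gamma(P')\ge b-O(n^{-1/2})$, which exceeds $b-\eta$ for large $n$.
\end{proof}

We can now show that the entropy bounds in Theorem \ref{main} (iv) are the best
possible for every group and every automorphism.

\begin{theorem}\label{values}
Let $f_0$ be an automorphism of a connected Lie group $G$. For every
$h\in[\Lambda-\Lambda_T,\Lambda]$ there is a compact set $Q\subset G$ with
nonempty interior such that $(Q,Q)$ is admissible for the linear system
(\ref{full}) and $\hout(Q,Q)=h$.
\end{theorem}

\begin{proof}
Put $\beta=h-\bar\Lambda\in[0,\Lambda_T]$. By Proposition \ref{realize}, it
suffices to find $R\in\mathcal{P}$ with $\gamma(R)=\beta$. For $\beta=0$ take
$R=T$. For $\beta>0$ we construct $P_j\in\mathcal{P}$ and $\eta_j>0$ such that
$\gamma(P_j)<\beta$, the sets $R_j=P_j^{\eta_j}$ decrease, and
$\gamma(R_j)>\beta-1/j$ for $j\ge2$.

Start with $P_1=T$ and $\eta_1=1$. Given $P_j$ and $\eta_j$, choose $b<\beta$
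larger than both $\gamma(P_j)$ and $\beta-1/(j+1)$. Lemma \ref{step}, with
$\eta$ small enough, gives $P_{j+1}\in\mathcal{P}$ with
\[
P_{j+1}\subset P_j^{\eta_j/2}\quad\text{and}\quad
\beta-\frac1{j+1}<\gamma(P_{j+1})<\beta .
\]
By (\ref{continuity}) there is $\eta_{j+1}\in(0,\eta_j/2]$ with
$\gamma(P_{j+1}^{\eta_{j+1}})>\beta-1/(j+1)$. Then $R_{j+1}\subset R_j$, and
the induction continues.

Since $\gamma(R_j)\le\gamma(P_j)<\beta$, we have $\gamma(R_j)\to\beta$. By
(\ref{continuity}), the set $R=\bigcap_jR_j$ satisfies $\gamma(R)=\beta$.
\end{proof}

\begin{example}
The automorphism $f_0(x,y)=(2x+y,x+y)$ of $\mathbb{T}^2$ is given in \cite{CCS}
as an example whose stable subgroup is not closed. Here $S=T=G$ and
$\Lambda=\Lambda_T=\log\frac{3+\sqrt5}{2}$. Take any linear system with this
$f_0$ and an admissible pair with compact $Q$ and $\nu(K)>0$. By Theorems
\ref{main} and \ref{strict}, $\hout(K,Q)=0$ holds if and only if
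$Q=\mathbb{T}^2$, and $\hout(K,Q)=\Lambda$ holds if $Q$ has diameter less than
$\delta_0/2$. For system (\ref{full}), every number in $[0,\Lambda]$ is the
outer invariance entropy of such a pair.
\end{example}

\end{document}
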